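# Randomized Subspace Optimization without Duality: A Short Proof of the Recovery Bound and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacotte and Pilanci showed that the solution of a smooth, ridge-regularized convex program is accurately recovered by minimizing over a suitable subspace and then taking one gradient step. Their proof compares two Fenchel dual programs. We prove the same theorem, with the same hypotheses and constant, in a few lines of calculus. The gradient step is orthogonal to the subspace, and this gives an identity for the squared error from which the bound follows. The identity also yields the optimal constant for every regularization parameter, and the exact worst-case rate of the iterative version of the method.

**Index Terms.** Convex optimization, random subspaces, sketching, iterated Galerkin method.

## I. Introduction

Linear models with very many features arise throughout statistics and machine learning. Fitting one often amounts to computing

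$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{F(x):=f(Ax)+\frac\lambda2\|x\|^2\Big\},\tag{1}
$$

for a data matrix $A\in\mathbb R^{n\times d}$, a convex loss $f$ and a parameter $\lambda>0$. A subspace method picks $S\in\mathbb R^{d\times m}$, typically with $m\ll d$, solves

$$
\alpha^*\in\operatorname*{argmin}_{\alpha\in\mathbb R^m}F(S\alpha),\tag{2}
$$

and builds an estimate of $x^*$ from $\alpha^*$. The main theorem of Lacotte and Pilanci [1, Theorem 1] bounds the error of the estimate $-\lambda^{-1}A^\top\nabla f(AS\alpha^*)$ for arbitrary $S$. *We show that this theorem follows directly from the stationarity conditions of (1) and (2), with no dual program.*

This kind of estimate was proposed by Zhang et al. [3] for oblivious projections. Wang et al. [4] interpreted it as a sketch of the dual problem. Lacotte, Pilanci and Pavone [2] combined it with data-dependent subspaces and proved a first version of the theorem. The only proofs we know are those of [1] and [2], and both go through Fenchel duality.

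Our viewpoint comes from integral equations. Program (1) is a fixed-point equation, and (2) is its Galerkin discretization. The estimate above is then the *iterated Galerkin solution* of Sloan [5], studied for nonlinear equations in [6], [7]. We borrow from that literature the observation that the iterate and the Galerkin solution have the same projection onto the subspace. We combine it with the classical co-coercivity inequality of Baillon and Haddad [8].

### A. Notations and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms. The orthogonal projector onto $\operatorname{range}(S)$ is $P$, and $P^\perp:=I-P$. The nonzero singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_\rho$.

As in [1], the loss $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $\mu$-Lipschitz with $\mu>0$. Hence, for all $a,w\in\mathbb R^n$,

$$
0\le f(w)-f(a)-\langle\nabla f(a),w-a\rangle\le\frac\mu2\|w-a\|^2.\tag{3}
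$$

The lower bound is convexity, and the upper bound comes from integrating $\nabla f$ along a segment. Being strongly convex, $F$ has a unique minimizer on every affine subspace.

The conjugate $f^*(z):=\sup_w\{\langle w,z\rangle-f(w)\}$ is needed only to state the theorem. By the lower bound in (3), the supremum for $z=\nabla f(a)$ is attained at $w=a$. Thus every gradient of $f$ lies in $\operatorname{dom}f^*:=\{z: f^*(z)<\infty\}$.

### B. Randomized sketches

Randomness enters only in Section III, where $S=A^\top\widetilde S$ with $\widetilde S\in\mathbb R^{n\times m}$. A *Gaussian* $\widetilde S$ has i.i.d. centered normal entries. A *subsampled randomized Hadamard transform* (SRHT), defined when $n$ is a power of two, is $\widetilde S=\sqrt{n/m}\,DHR$. Here $D$ is diagonal with independent uniform signs, $H$ is the normalized Walsh–Hadamard matrix, and $R$ selects $m$ columns uniformly without replacement.

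## II. Overview of the results

The one fact about $f$ that we need is co-coercivity [8]. We include its standard proof [9, Theorem 2.1.5], so that the main argument quotes nothing.

**Lemma 1 (Co-coercivity).** *For $a,b\in\mathbb R^n$ and $g:=\nabla f(a)-\nabla f(b)$, we have $\langle g,a-b\rangle\ge\|g\|^2/\mu$.*

*Proof.* Use (3) to bound $f(a-g/\mu)$ from above by expanding at $a$, and from below by expanding at $b$. Comparing the two bounds gives

$$
f(a)-f(b)-\langle\nabla f(b),a-b\rangle\ge\frac{\|g\|^2}{2\mu}.
$$

Exchange $a$ and $b$, and add. ∎

### A. Low-dimensional estimators

Let

$$
G(x):=-\lambda^{-1}A^\top\nabla f(Ax)=x-\lambda^{-1}\nabla F(x),
$$

so that $G(x^*)=x^*$. The zero-order and first-order estimators of [1] are $\widehat x^{(0)}:=S\alpha^*$ and $\widehat x^{(1)}:=G(\widehat x^{(0)})$.

We call $u$ a *subspace minimizer* if it minimizes $F$ over some translate of $\operatorname{range}(S)$. The point $\widehat x^{(0)}$ is one example. Any such $u$ satisfies $P\nabla F(u)=0$, that is,

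$$
P\,G(u)=Pu.\tag{4}
$$

### B. Main contribution

Put $z^*:=\nabla f(Ax^*)$ and, following [1], define

$$
\mathcal T:=\{t(y-z^*):t\ge0,\ y\in\operatorname{dom}f^*\},\qquad
\mathcal Z_f:=\sup_{\Delta\in\mathcal T,\ \|\Delta\|\le1}\|P^\perp A^\top\Delta\|.
$$

In [1], the point $z^*$ is introduced as the dual solution. Appendix C checks that the two definitions agree. We abbreviate

$$
\varepsilon:=\sqrt{\mu/\lambda}\;\mathcal Z_f .
$$

**Theorem 1 (Recovery bound of Lacotte and Pilanci).** *Let $S\in\mathbb R^{d\times m}$ be arbitrary, and suppose that $\lambda\ge2\mu\mathcal Z_f^2$. Then every subspace minimizer $u$ satisfies*

$$
\|G(u)-x^*\|\le\sqrt{\frac{\mu}{2\lambda}}\;\mathcal Z_f\,\|P^\perp(u-x^*)\|.\tag{5}
$$

*In particular,*

$$
\|\widehat x^{(1)}-x^*\|\le\sqrt{\frac{\mu}{2\lambda}}\;\mathcal Z_f\,\min\big\{\|x^*\|,\ \|\widehat x^{(0)}-x^*\|\big\}.\tag{6}
$$

Dividing (6) by $\|x^*\|$ gives exactly [1, Theorem 1].

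*Proof.* Let $\Delta:=\nabla f(Au)-\nabla f(Ax^*)$, which lies in $\mathcal T$. The error is $v:=G(u)-x^*=-\lambda^{-1}A^\top\Delta$. Put $s:=\|\Delta\|/\sqrt{\lambda\mu}$ and $r:=\|P^\perp(u-x^*)\|$. Lemma 1 at the points $Au,Ax^*$ and the definition of $\mathcal Z_f$ give, respectively,

$$
\langle v,u-x^*\rangle\le-s^2,\qquad\|P^\perp v\|\le\varepsilon s.\tag{7}
$$

By (4), the vectors $v$ and $u-x^*$ differ only in their $P^\perp$ components. Therefore

$$
\|v\|^2=\langle v,u-x^*\rangle+\big\langle P^\perp v,\ P^\perp v-P^\perp(u-x^*)\big\rangle\le-s^2+\varepsilon s(\varepsilon s+r).\tag{8}
$$

Since $\varepsilon^2\le\frac12$, the right side is at most $\varepsilon rs-\frac12s^2\le\frac12\varepsilon^2r^2$. This is (5).

For $u=\widehat x^{(0)}$ we have $r\le\|\widehat x^{(0)}-x^*\|$ and also $r=\|P^\perp x^*\|\le\|x^*\|$. This gives (6). ∎

### C. Comparison to existing proofs

Table I lists what each proof uses.

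**Table I. Ingredients of the two proofs.**

| Step | Proof in [1] | Present proof |
|---|---|---|
| Auxiliary problems | Fenchel duals of (1) and (2) | None |
| Link to the estimators | Two strong duality propositions, resting on [10, Corollary 31.2.1 and Theorem 31.3] | Definition of $G$ |
| Optimality | Subgradient equations for $f^*$ at both dual solutions | $\nabla F(x^*)=0$ and $P\nabla F(u)=0$ |
| Curvature | Strong convexity of $f^*$, quoted | Lemma 1, proved above |
| Iterative method | A third dual program and a repetition of the argument | Already covered by (5) |

The two proofs are related. Lemma 1 is the primal counterpart of the strong convexity of $f^*$. For $u=\widehat x^{(0)}$, the dual calculation in [1] leads to a rescaled form of the inequality in (8), and then to (5). The simplification is that orthogonality produces this inequality in one line, so the dual programs and the theory needed to handle them can be dropped.

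### D. Additional contributions

Section III deduces the high-probability form of the theorem [1, Theorem 2] from standard low-rank approximation bounds. Section IV uses (8) to find the best constant for every $\lambda>0$. It also shows that the iterative method of [1] has rate $\varepsilon^2$, whereas [1, Theorem 7] gives $\varepsilon/\sqrt2$. The proofs that are not given in the text are in the appendices.

## III. Recovery error in adaptive random subspaces

Define

$$
\tau_k:=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},\qquad R_k(A):=\sigma_{k+1}+\frac{\tau_k}{\sqrt k}.
$$

The next lemma specializes results of Halko, Martinsson and Tropp [11] and of Boutsidis and Gittens [12]. These are also the sources used in [1].

**Lemma 2 (Spectral residual).** *Let $S=A^\top\widetilde S$. The bound $\|P^\perp A^\top\|\le c\,R_k(A)$ holds in the following cases.*

1. *If $\widetilde S$ is Gaussian, $1\le k\le\rho/2$ and $m=2k$, it holds with $c=26$ and probability at least $1-6e^{-k}$.*
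2. *If $\widetilde S$ is an SRHT, $2\le k<\rho$ and $19(\sqrt k+4\sqrt{\log n})^2\log(kn)\le m\le n$, it holds with $c=5$ and probability at least $1-5/n$.*

**Theorem 2 (High-probability recovery).** *In either case of Lemma 2, suppose that $\lambda\ge2\mu c^2R_k^2(A)$. Then, with the probability stated there,*

$$
\|\widehat x^{(1)}-x^*\|\le c\sqrt{\frac\mu{2\lambda}}\;R_k(A)\,\min\big\{\|x^*\|,\ \|\widehat x^{(0)}-x^*\|\big\}.
$$

*Proof.* On the event of Lemma 2 we have $\mathcal Z_f\le\|P^\perp A^\top\|\le cR_k(A)$, so Theorem 1 applies. ∎

## IV. Sharp constants and the iterative method

### A. Arbitrary regularization

Inequalities (7) and (8) were derived without any condition on $\lambda$. Optimizing over $s$ gives the factor

$$
\phi(\varepsilon):=\begin{cases}\dfrac{\varepsilon}{2\sqrt{1-\varepsilon^2}},&\varepsilon^2\le\frac12,\\[2ex]\varepsilon^2,&\varepsilon^2\ge\frac12.\end{cases}
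$$

**Theorem 3 (Sharp recovery bound).** *For every $\lambda>0$ and every subspace minimizer $u$,*

$$
\|G(u)-x^*\|\le\phi(\varepsilon)\,\|P^\perp(u-x^*)\|,\tag{9}
$$

$$
\|P^\perp(G(u)-x^*)\|\le\varepsilon^2\,\|P^\perp(u-x^*)\|.\tag{10}
$$

*For each $\varepsilon>0$, neither factor can be decreased. Moreover, for each $\varepsilon$ with $\varepsilon^2>\frac12$, there is an instance on which (6) fails.*

The first branch of $\phi$ can also be extracted from the calculation in [1], by retaining the term $\lambda/\mu-\mathcal Z_f^2$ there.

### B. Iterative method

Written without coordinates, Algorithm 2 of [1] starts from $x_0=0$ and sets

$$
u_t:=\operatorname*{argmin}_{x\in x_{t-1}+\operatorname{range}(S)}F(x),\qquad x_t:=G(u_t).
$$

Each step depends on $x_{t-1}$ only through $P^\perp x_{t-1}$. Its rate is therefore governed by (10).

**Theorem 4 (Rate of the iterative method).** *For every $\lambda>0$ and $T\ge1$,*

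$$
\|x_T-x^*\|\le\phi(\varepsilon)\,\varepsilon^{2(T-1)}\,\|P^\perp x^*\|.
$$

*Proof.* We have $P^\perp u_t=P^\perp x_{t-1}$. Apply (10) at steps $1,\dots,T-1$ and (9) at step $T$. ∎

When $\varepsilon^2\le\frac12$, both $\phi(\varepsilon)$ and $\varepsilon^2$ are at most $\varepsilon/\sqrt2$. Theorem 4 thus implies the bound $(\varepsilon/\sqrt2)^T\|x^*\|$ of [1, Theorem 7]. It also gives convergence under the weaker condition $\lambda>\mu\mathcal Z_f^2$. Appendix B shows that this condition and the rate $\varepsilon^2$ are both optimal.

## V. Conclusion

The recovery bound of Lacotte and Pilanci rests on two elementary facts: the correction step is orthogonal to the subspace, and the gradient of the loss is co-coercive. Together they give (8). That one line yields the theorem, its optimal constant and the worst-case rate of iterative refinement.

## Appendix A. Proof of Lemma 2

**Gaussian case.** Let $m=k+p\le\min\{n,d\}$ with $k,p\ge2$. Theorem 10.6 of [11], applied to $A^\top$, states that

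$$
\mathbb E\|P^\perp A^\top\|\le\Big(1+\sqrt{\tfrac k{p-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{k+p}}p\,\tau_k.
$$

If $p\ge4$, Corollary 10.9 of [11] gives, with probability at least $1-6e^{-p}$,

$$
\|P^\perp A^\top\|\le\Big(1+17\sqrt{1+\tfrac kp}\Big)\sigma_{k+1}+\frac{8\sqrt{k+p}}{p+1}\,\tau_k.
$$

Take $p=k$. For $k\ge4$, the second bound is at most $(1+17\sqrt2)R_k(A)\le26R_k(A)$. For $k\in\{2,3\}$, the first bound is at most $4R_k(A)$, so Markov's inequality bounds the failure probability by $4/26<6e^{-3}\le 6e^{-k}$. For $k=1$ the claim is vacuous.

**SRHT case.** We use Theorem 2.1(v) of [12], with its constant $C$ equal to $1$ and its accuracy parameter equal to $6/19$. It assumes $2\le k<\rho$, $0<\delta<1$ and

$$
19\big(\sqrt k+\sqrt{8\log(n/\delta)}\big)^2\log(k/\delta)\le m\le n.
$$

Its conclusion is that, with probability at least $1-5\delta$,

$$
\|P^\perp A^\top\|\le\Big(4+\sqrt{\tfrac{3\log(n/\delta)\log(\rho/\delta)}m}\Big)\sigma_{k+1}+\sqrt{\tfrac{3\log(\rho/\delta)}m}\;\tau_k.
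$$

Take $\delta=1/n$. We have $\rho\le n$, $m\ge12\log^2n$ and $m\ge6k\log n$. The two coefficients are therefore at most $5$ and $1/\sqrt k$. ∎

## Appendix B. Proof of Theorem 3

**Upper bounds.** Keep the notation of the proof of Theorem 1. Subtracting $\|P^\perp v\|^2$ from the identity in (8) and using (7) gives

$$
0\le\|Pv\|^2\le-s^2+\varepsilon sr.
$$

Hence $s\le\varepsilon r$, and $\|P^\perp v\|\le\varepsilon s\le\varepsilon^2r$. This is (10).

By (8), we have $\|v\|^2\le q(s):=\varepsilon rs-(1-\varepsilon^2)s^2$. If $\varepsilon^2\le\frac12$, the maximum of $q$ is $\varepsilon^2r^2/(4(1-\varepsilon^2))$. If $\varepsilon^2\ge\frac12$, then $q$ is nondecreasing on $[0,\varepsilon r]$, so $q(s)\le q(\varepsilon r)=\varepsilon^4r^2$. This proves (9).

**Sharpness.** Fix $\varepsilon>0$ and $\beta\ge0$. Take $n=m=1$, $d=2$, $\lambda=\mu=1$ and

$$
f(w)=\tfrac12(w-1)^2,\qquad A=(\beta,\ \varepsilon),\qquad S=(1,\ 0)^\top.
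$$

Then $\operatorname{dom}f^*=\mathbb R$ and $\mathcal Z_f=\varepsilon$. Solving the two quadratic programs gives

$$
x^*=\frac{A^\top}{1+\beta^2+\varepsilon^2},\qquad
\widehat x^{(1)}=\frac{A^\top}{1+\beta^2},\qquad
\frac{\|\widehat x^{(1)}-x^*\|}{\|P^\perp x^*\|}=\frac{\varepsilon\sqrt{\beta^2+\varepsilon^2}}{1+\beta^2}.
$$

For $\beta^2=\max\{1-2\varepsilon^2,0\}$, the ratio equals $\phi(\varepsilon)$. Thus (9) is sharp.

For $\beta=0$ we have $\widehat x^{(0)}=0$, $Px^*=0$ and $\widehat x^{(1)}-x^*=\varepsilon^2x^*$. Thus (10) is an equality, and (6) fails whenever $\varepsilon^2>\frac12$. ∎

In the instance with $\beta=0$, the iterative method satisfies $x_t-x^*=-\varepsilon^2(x_{t-1}-x^*)$. Its rate is exactly $\varepsilon^2$, and it does not converge if $\varepsilon\ge1$.

## Appendix C. Agreement of the two definitions of $z^*$

This appendix only matches our notation with that of [1], and none of the proofs above uses it. In [1], $z^*$ is the minimizer of $f^*(z)+\frac1{2\lambda}\|A^\top z\|^2$. For every $z$,

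$$
f^*(z)\ge\langle z,Ax^*\rangle-f(Ax^*),\qquad
\frac1{2\lambda}\|A^\top z\|^2\ge-\langle z,Ax^*\rangle-\frac\lambda2\|x^*\|^2.
$$

The first inequality is an equality exactly when $z=\nabla f(Ax^*)$. The second is an equality at that point as well, because $G(x^*)=x^*$. The right sides add up to the constant $-F(x^*)$, so $\nabla f(Ax^*)$ is the unique minimizer.

## References

[1] J. Lacotte and M. Pilanci, "Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds," arXiv:2012.07054, 2020.

[2] J. Lacotte, M. Pilanci, and M. Pavone, "High-dimensional optimization in adaptive random subspaces," in *NeurIPS*, 2019, arXiv:1906.11809.

[3] L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu, "Recovering the optimal solution by dual random projection," in *COLT*, 2013, arXiv:1211.3046.

[4] J. Wang, J. D. Lee, M. Mahdavi, M. Kolar, and N. Srebro, "Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data," arXiv:1610.03045, 2016.

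[5] I. H. Sloan, "Improvement by iteration for compact operator equations," *Math. Comp.*, vol. 30, pp. 758–764, 1976.

[6] K. E. Atkinson and F. A. Potra, "Projection and iterated projection methods for nonlinear integral equations," *SIAM J. Numer. Anal.*, vol. 24, pp. 1352–1373, 1987.

[7] H. Kaneko and Y. Xu, "Superconvergence of the iterated Galerkin methods for Hammerstein equations," *SIAM J. Numer. Anal.*, vol. 33, pp. 1048–1064, 1996.

[8] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel J. Math.*, vol. 26, pp. 137–150, 1977.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, pp. 217–288, 2011.

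[12] C. Boutsidis and A. Gittens, "Improved matrix algorithms via the subsampled randomized Hadamard transform," *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 1301–1340, 2013, arXiv:1204.0062.
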